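# A Short Proof of Clustering in Normalized Attention Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the clustering theorem of Karagodin, Ge, Polyanskiy and Rigollet, for every dimension $d\ge2$ and every inverse temperature $\beta\ge0$. Its only non-elementary input is the Łojasiewicz inequality. The hardest case, the circle, is settled by one factorization that works at all temperatures. A volume argument also removes the alternative in the original statement, that token norms may stop growing. For **Peri-LN** and **nGPT**, which divide by the norm of the attention vector, we work away from the zeros of that vector, as the original proof does. An example shows that some such proviso is necessary.

## 1 Introduction

Tokens that pass through many attention layers tend to align. Geshkovski et al. (2025) modeled this effect by particles interacting on a sphere, which corresponds to the **Post-LN** architecture. Karagodin et al. (2025) showed that five other normalization schemes fit the same model once each particle is given its own speed. Their main result (Theorem 3.1 there) says that tokens almost surely merge into one cluster. For **Pre-LN**, **Mix-LN** and **Peri-LN** it allows a second outcome, in which the growth of some token norm stalls.

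A complete proof currently spans several papers. It combines a variant of Łojasiewicz's convergence theorem, the center-stable manifold theorem, and two results on the energy landscape, one for $d\ge3$ and one for $d=2$. This raises a question:

<p align="center"><i>How much of this machinery does clustering need?</i></p>

**Related Work.** The landscape result says that the energy has an ascent direction of second order at every non-synchronized critical point. For $d\ge3$ it is due to Markdahl et al. (2018), and we reproduce the short computation given by Criscitiello et al. (2024). On the circle it was proved by Taylor (2012) for $\beta=0$, by Criscitiello et al. (2024) for $\beta\le1$, and by Polyanskiy et al. (2025) for all $\beta\ge0$. See Rigollet (2025) for a survey.

The work of Polyanskiy et al. is the closest to ours. They derive a criterion involving $\int(f''')_+$, where $f$ is the interaction function, sharpen it, and verify it for attention in a separate section. We keep their plan of integrating by parts between neighboring clusters. We also keep the stability test they take from Taylor and the observation on long gaps they take from Geshkovski et al.

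On the dynamical side, the logarithmic clock and the linearization come from Karagodin et al. (2025). The trapping argument is Łojasiewicz's, in the form used by Absil et al. (2005). Deriving almost sure statements from positive divergence is in the spirit of Rantzer (2001).

**Our contributions.** The main simplification is to replace $f''$ by $f''+(1+3\beta)f$. This function factors and has a single hump on $[0,\pi]$. The integral to be estimated is then twice a maximum, and a few lines bound it for all $\beta$ at once.

We also observe that the **Pre-LN** flow expands volume, as does the **Peri-LN** flow up to a bounded factor. This forces linear growth of the norms, which the original argument assumes. Finally, classical local arguments replace the uniform Łojasiewicz inequality, the decay estimates and the invariant manifolds.

## 2 Normalized Attention Dynamics

Fix $n\ge2$, $d\ge2$ and $\beta\ge0$. Token $j$ is $x_j=r_j\theta_j$, with magnitude $r_j>0$ and direction $\theta_j\in\mathbb S^{d-1}$. Write $X=(x_j)$, $\Theta=(\theta_j)$ and $P_j=I-\theta_j\theta_j^\top$. We call $\Theta$ *synchronized* if $\theta_1=\dots=\theta_n$.

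### 2.1 Attention

With $Q=K=V=I_d$, the attention vector of token $j$ is $A_j=B_j/Z_j$, where
$$
W_{jk}=e^{\beta\langle\theta_j,\theta_k\rangle},\qquad B_j=\sum_kW_{jk}\theta_k,\qquad Z_j=\sum_kW_{jk}.
$$
The energy
$$
E(\Theta)=\frac12\sum_{j,k}\int_0^{\langle\theta_j,\theta_k\rangle}e^{\beta c}\,dc
$$
is real analytic. Its spherical gradient in $\theta_j$ is $g_j:=P_jB_j$.

### 2.2 Speed regulation formulation

Each scheme has the form $\dot\theta_j=P_jA_j/s_j$, with the following factors.

| Scheme | $s_j$ | $\dot r_j$ |
|---|---|---|
| **Post-LN** | $1$ | $0$ |
| **sqrt-scaling** | $\sqrt{t+1}$ | $0$ |
| **nGPT** | $\lVert A_j\rVert/\alpha_t$ | $0$ |
| **Pre-LN** | $r_j$ | $\langle\theta_j,A_j\rangle$ |
| **Peri-LN** | $r_j\lVert A_j\rVert$ | $\langle\theta_j,A_j\rangle/\lVert A_j\rVert$ |

**Mix-LN** follows the **Post-LN** row up to a fixed time $\tau$ and the **Pre-LN** row afterwards. For **nGPT**, $\alpha_t$ is positive and locally integrable with $\int_0^\infty\alpha_t\,dt=\infty$, as the time change in the original proof also requires.

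The six schemes reduce to two autonomous systems:
$$
\text{(S)}\quad\dot\theta_j=\frac{g_j}{N_j},\qquad\qquad\text{(R)}\quad\dot x_j=\frac{B_j}{N_j}.
$$
With $N_j=Z_j$, system (S) is **Post-LN**, and also **sqrt-scaling** in the time $2\sqrt{t+1}-2$, while (R) is **Pre-LN**. With $N_j=\|B_j\|$, system (S) is **nGPT** in the time $\int_0^t\alpha$, while (R) is **Peri-LN**. The first phase of **Mix-LN** is a diffeomorphism of the state space, so almost sure statements pass from **Pre-LN** to **Mix-LN**.

### 2.3 Regular trajectories

A trajectory is *regular* if all $N_j$ are bounded away from zero on its maximal interval of existence. Since $Z_j\ge1$, every trajectory of **Post-LN**, **sqrt-scaling**, **Pre-LN** and **Mix-LN** is regular.

The other two schemes are undefined where some $A_j=0$, and regularity means staying away from these points. The original proof needs this too. It sets the points aside explicitly for **nGPT**, in the closing remark of its Appendix D, and implicitly for **Peri-LN**, when it bounds the speed factors. Appendix C below shows that they cannot be ignored.

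## 3 Asymptotic clustering

**Theorem 3.1.** *Sample $\Theta(0)$ uniformly for **Post-LN**, **nGPT** and **sqrt-scaling**. Sample $X(0)$ from the standard Gaussian law for **Pre-LN**, **Mix-LN** and **Peri-LN**. Then almost every regular trajectory exists for all $t\ge0$, and its directions $\theta_1(t),\dots,\theta_n(t)$ converge to a common limit.*

For the last three schemes, Karagodin et al. conclude that either the tokens synchronize or $\min_j\liminf_{t\to\infty}\dot r_j(t)=0$. Theorem 3.1 shows that the second alternative can be deleted.

**Corollary 1.** *Tokens synchronize with probability one under **Post-LN**, **sqrt-scaling**, **Pre-LN** and **Mix-LN**. If $n\le e^\beta$, they do so under all six schemes.*

Indeed, for $n\le e^\beta$ we have $\|B_j\|\ge\langle\theta_j,B_j\rangle\ge e^\beta-(n-1)\ge1$, so all trajectories are regular.

The theorem rests on the following property of the energy.

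**Proposition 1.** *If $\nabla E(\Theta)=0$ and $\operatorname{Hess}E(\Theta)\preceq0$, then $\Theta$ is synchronized.*

We prove Proposition 1 in Appendix A and Theorem 3.1 in Appendix B.

## 4 Limitations

As in the statement of the original theorem, we take $Q=K=V=I_d$, and we obtain no rates.

Theorem 3.1 says nothing about non-regular trajectories of **Peri-LN** and **nGPT**. Those that end in finite time can have positive probability (Appendix C). We have not determined whether those that exist forever with $\liminf_{t\to\infty}\|A_j\|=0$ form a null set. If the original statement is read as including them, this is a case that neither proof covers.

## A Proof of Proposition 1

### A.1 Spheres

Let $d\ge3$ and write $c=c_{jk}=\langle\theta_j,\theta_k\rangle$. Differentiating $E$ twice along geodesics with velocities $v_j$ gives
$$
\operatorname{Hess}E(v,v)=\frac12\sum_{j,k}W_{jk}\Big[\beta\big(\langle v_j,\theta_k\rangle+\langle\theta_j,v_k\rangle\big)^2+2\langle v_j,v_k\rangle-c\big(\|v_j\|^2+\|v_k\|^2\big)\Big].
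$$
Take $v_j=P_je_i$ and sum over an orthonormal basis $(e_i)$ of $\mathbb R^d$. The expression being squared equals $(1-c)\langle e_i,\theta_j+\theta_k\rangle$, and $\operatorname{tr}(P_jP_k)=d-2+c^2$. The sum is therefore
$$
\sum_{j,k}W_{jk}(1-c)\big[\beta(1-c^2)+d-2-c\big].
$$
Every term with $c<1$ is positive, so $\operatorname{Hess}E\preceq0$ forces all $c_{jk}=1$. ∎

### A.2 The circle

Let $d=2$ and set
$$
f(x)=e^{\beta(\cos x-1)}\sin x,\qquad\omega=\sqrt{1+3\beta},\qquad p=f''+\omega^2f.
$$
Then $f'(x)=(\cos x-\beta\sin^2x)e^{\beta(\cos x-1)}$. In particular $f'(0)=1$, and $f'(x)<0$ for $\rho<|x|\le\pi$, where $\rho\in(0,\pi/2]$ solves $\cos\rho=\beta\sin^2\rho$.

**Lemma 1.** *We have $\omega\rho<2\pi/3$ and $\rho\int_{-\pi}^{\pi}(p')_+\le2\sqrt3$.*

*Proof.* With $z=\tan(\rho/2)$, the equation for $\rho$ reads $4\beta z^2=1-z^4$. Since $\rho\le2z$,
$$
\beta\rho^2\le1,\qquad\omega^2\rho^2\le4z^2+3(1-z^4)\le\tfrac{13}3<\big(\tfrac{2\pi}3\big)^2.
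$$
If $\beta=0$, then $p=0$ and we are done. Otherwise let $x\in[0,\pi]$ and $c=\cos x$. From $f''=(\beta^2\sin^2x-3\beta c-1)f$ we get
$$
p=\beta\,(1-c)^{3/2}(1+c)^{1/2}\big(3+\beta(1+c)\big)e^{\beta(c-1)}.
$$
Each factor is log-concave in $c$. So on $[0,\pi]$ the function $p$ rises from $0$ to its maximum and falls back to $0$. As $p$ is odd, $\int_{-\pi}^\pi(p')_+=2\max p$.

Put $u=\beta(1-c)$. The maxima of $u^{1/2}e^{-u}$ and $u^{3/2}e^{-u}$ are $(2e)^{-1/2}$ and $(3/(2e))^{3/2}$. The first is larger, because $27<4e^2$. Also $(1+c)(2-c)^2=4-c^2(3-c)\le4$. Hence
$$
p=\sqrt{\beta(1+c)}\,\Big[3(1-c)u^{1/2}+(1+c)u^{3/2}\Big]e^{-u}
\le\sqrt{\frac{\beta(1+c)}{2e}}\,(4-2c)\le\sqrt{\frac{8\beta}e}\le\sqrt{3\beta}.
$$
Together with $\beta\rho^2\le1$, this proves the lemma. ∎

*Proof of Proposition 1 for $d=2$.* Let $a_1,\dots,a_n$ be the angles of the tokens, and suppose they are not all equal. Call their distinct values *sites*, and the arcs between consecutive sites *gaps*. A gap is *short* if its length is at most $\rho$, and *long* otherwise.

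*Step 1. Stability.* Rotate the tokens of a set $S$ by an angle $\varepsilon$. The derivative of $E$ in $\varepsilon$ is $-e^\beta\sum_{j\in S,k\notin S}f(a_j-a_k+\varepsilon)$. The hypotheses therefore give
$$
\sum_{j\in S,\,k\notin S}f(a_j-a_k)=0,\qquad\sum_{j\in S,\,k\notin S}f'(a_j-a_k)\ge0.\tag{1}
$$
Let $\chi(x)=\sum_kf(x-a_k)$. Taking for $S$ the $m_a$ tokens at a site $a$ yields
$$
\chi(a)=0,\qquad\chi'(a)\ge m_a.
$$
Two long gaps would split the tokens into two nonempty groups at distance greater than $\rho$, contradicting the inequality in (1). Each site borders two gaps, so each site borders a short one.

*Step 2. One short gap.* On a short gap $[a,b]=[x_0-h,x_0+h]$ define
$$
\psi(x)=\frac{\cos(\omega(x-x_0))-\cos(\omega h)}{\omega\sin(\omega h)}.
$$
Then $\psi(a)=\psi(b)=0$, $\psi'(a)=1$, $\psi'(b)=-1$, and $\psi''+\omega^2\psi$ is constant. Since $\int_a^b\chi'=0$, two integrations by parts give
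$$
\chi'(a)+\chi'(b)=\int_a^b\psi\,(\chi'''+\omega^2\chi')=\sum_k\int_a^b\psi(x)\,p'(x-a_k)\,dx.\tag{2}
$$
By Lemma 1, $\omega h/2\le\omega\rho/4<\pi/6$. By convexity, $\tan y\le2\sqrt3\,y/\pi$ on $[0,\pi/6]$. Thus
$$
0\le\psi\le\frac{\tan(\omega h/2)}{\omega}\le\frac{\sqrt3\,\rho}{2\pi}.
$$

*Step 3. Summation.* Sum (2) over the short gaps. Their interiors are disjoint and their endpoints include every site, so
$$
n=\sum_am_a\le n\cdot\frac{\sqrt3\,\rho}{2\pi}\int_{-\pi}^\pi(p')_+\le\frac3\pi\,n.
$$
This is a contradiction. ∎

## B Final convergence

### B.1 Two classical tools

We use the gradient inequality of Łojasiewicz (1965). *If $E$ is real analytic near $\Theta^*$, there are $\gamma\in(0,1)$ and $C>0$ such that $|E-E(\Theta^*)|^\gamma\le C\|\nabla E\|$ in a neighborhood of $\Theta^*$.*

The second tool is standard. We prove it with a quadratic form in the manner of Lyapunov and Chetaev.

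**Lemma 2.** *For a smooth vector field on a manifold, the points whose trajectories converge to some equilibrium with an eigenvalue of positive real part form a null set.*

*Proof.* Work in a chart around such an equilibrium, with Jacobian $J$. Choose $a>0$ so that $L=J-aI$ has no eigenvalue on the imaginary axis and has a nonzero unstable subspace $V_+$. Split $w=w_++w_-$ into its unstable and stable parts for $L$, and set
$$
\mathcal Q(w)=\int_0^\infty\big(\|e^{-tL}w_+\|^2-\|e^{tL}w_-\|^2\big)\,dt.
$$
Then $D\mathcal Q(w)[Jw]=2a\mathcal Q(w)+\|w_+\|^2+\|w_-\|^2$.

In a small closed ball around the equilibrium, the difference $w$ of two trajectories obeys $\dot w=(J+R(t))w$, with $\|R\|$ as small as we wish. Hence $\frac d{dt}\mathcal Q(w)\ge2a\mathcal Q(w)$. If both trajectories stay in the ball forever, then $\mathcal Q(w(0))\le0$, so $w(0)\notin V_+\setminus\{0\}$. The closed set of points that never leave the ball thus meets each translate of $V_+$ at most once. By Fubini's theorem it is null.

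The interiors of countably many such balls cover the equilibria in question. A trajectory converging to one of them lies in one of these null sets at some integer time. Flow maps are local diffeomorphisms, so the preimages are null as well. ∎

### B.2 Proof of Theorem 3.1

By Section 2.2 it suffices to treat (S) and (R). By taking a countable union, we may fix $\delta>0$ and consider only the set $G$ of initial conditions such that all $N_j\ge\delta$ along the trajectory and, for (R), all $r_j(0)\le1/\delta$. Positive constants $c,C$ may change from line to line. Note that $N_j\le ne^\beta$.

Steps 1 and 2 concern (R) only. There $\|\dot x_j\|\le1$ and $\dot E=\sum_j\|g_j\|^2/(r_jN_j)$.

*Step 1. Volume expansion.* The derivative of $B_j$ with respect to $\theta_j$, in a tangent direction $v$, is $e^\beta v+\beta\sum_kW_{jk}\langle v,\theta_k\rangle\theta_k$. Taking the trace,
$$
\operatorname{div}_{x_j}\frac{B_j}{N_j}=\frac1{r_jN_j}\Big[(d-1)e^\beta+\beta\sum_kW_{jk}\|P_j\theta_k\|^2-\langle g_j,\nabla_{\theta_j}\log N_j\rangle\Big].
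$$
The bracket is at least $1-C\|g_j\|\ge\frac12-\frac12C^2\|g_j\|^2$. So the divergence of (R) is at least $c\sum_j1/r_j-C\dot E$. Since $E$ is bounded, Liouville's formula for the flow $\Phi_t$ gives, on $G$,
$$
\det D\Phi_t\ge c\,e^{cI(t)},\qquad I(t):=\int_0^t\sum_j\frac{dt'}{r_j(t')}.\tag{3}
$$

This has two consequences. First, almost every trajectory from $G$ is global. If its lifetime $T$ is finite, then some $x_j$ tends to $0$. So $t<T\le t+\varepsilon$ implies $\min_jr_j(t)\le\varepsilon$. For $t$ in a bounded range, this confines $X(t)$ to a set of volume $O(\varepsilon^d)$, whose preimage in $G$ has volume $O(\varepsilon^d)$ by (3). Summing over $O(1/\varepsilon)$ intervals gives $O(\varepsilon^{d-1})$, which tends to $0$.

Second, $\Phi_t(G)$ has volume at most $C(1+t)^{nd}$. By (3) and Fatou's lemma, $\liminf_{t\to\infty}e^{cI(t)}(1+t)^{-nd}$ is finite almost everywhere on $G$. Therefore almost every trajectory satisfies
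$$
\liminf_{t\to\infty}\frac{I(t)}{\log(1+t)}<M\tag{4}
$$
for a constant $M$.

*Step 2. A limit point with growing norms.* Put $\sigma=\log(1+t)$, $q_j=r_j/(1+t)$ and $\lambda_j(\Theta)=\langle\theta_j,B_j\rangle/N_j$. With primes denoting derivatives in $\sigma$, system (R) becomes
$$
\theta_j'=\frac{g_j}{q_jN_j},\qquad q_j'=\lambda_j(\Theta)-q_j.\tag{5}
$$
Here $q_j$ is bounded, $\limsup q_j\le1$, and $I=\int\sum_jd\sigma/q_j$. We claim that, under (4), there are times $\sigma_m\to\infty$ and a configuration $\Theta^*$ with
$$
\Theta(\sigma_m)\to\Theta^*,\qquad\lambda_j(\Theta^*)>0,\qquad\inf_mq_j(\sigma_m)>0\quad\text{for all }j.\tag{6}
$$

Choose $\ell>0$ with $e^\ell-1>M\ell$. By (4) there are windows $[b_m,b_m+\ell]$, with $b_m\to\infty$, on which $\int\sum_jd\sigma/q_j\le M\ell$. The energy gained on these windows, $\Delta_mE$, tends to $0$. By Cauchy–Schwarz,
$$
\int_{b_m}^{b_m+\ell}\|\theta_j'\|\,d\sigma\le\big(\Delta_mE\cdot M\ell/\delta\big)^{1/2}\to0.
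$$
Pass to a subsequence such that $\Theta\to\Theta^*$ uniformly on the windows and $q_j(b_m)\to\bar q_j\in[0,1]$. Solving the equation for $q_j$,
$$
q_j(b_m+s)\to e^{-s}\bar q_j+(1-e^{-s})\lambda_j(\Theta^*),\qquad0\le s\le\ell.
$$
If $\lambda_j(\Theta^*)\le0$, this limit is at most $e^{-s}$, and Fatou's lemma gives $e^\ell-1\le M\ell$, which is false. So (6) holds with $\sigma_m=b_m+\ell$.

System (S) is the first equation of (5) with $\sigma=t$ and $q_j\equiv1$. For it we set $\lambda_j\equiv1$ and omit the variables $q$. Its regular trajectories are global and satisfy (6) by compactness. The remaining steps apply to both systems.

*Step 3. Convergence.* The energy increases to $E^*=E(\Theta^*)$. By (6), we can choose $\eta>0$ and a ball $U$ around $\Theta^*$ such that $q_j(\sigma_m)\ge\eta$ for all $j,m$, and such that both $\lambda_j\ge\eta$ and the Łojasiewicz inequality hold on $U$.

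From time $\sigma_m$ on, as long as $\Theta$ stays in $U$, equation (5) keeps $q_j\ge\eta$. The factors $q_jN_j$ then lie between two positive constants, so
$$
E'\ge c\,\|\nabla E\|\,\|\Theta'\|\ge c\,(E^*-E)^\gamma\|\Theta'\|.
$$
Integrating, the distance traveled is at most $C\big(E^*-E(\Theta(\sigma_m))\big)^{1-\gamma}$. (If $E$ reaches $E^*$, then $\Theta$ stops moving.) This bound tends to $0$ as $m\to\infty$. Hence for large $m$ the trajectory never leaves $U$, and $\Theta\to\Theta^*$. By (5), $q_j\to q_j^*:=\lambda_j(\Theta^*)>0$. The vector field is smooth near $(\Theta^*,q^*)$, so this limit is an equilibrium, and $\nabla E(\Theta^*)=0$.

*Step 4. The limit is synchronized.* Since every $g_j$ vanishes at $\Theta^*$, the Jacobian of (5) at the limit is block triangular. Its $\Theta$-block is $DH$, where $H=\operatorname{Hess}E(\Theta^*)$ and $D$ is the positive diagonal matrix with entries $1/(q_j^*N_j)$.

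If $\Theta^*$ is not synchronized, then $H$ has a positive eigenvalue by Proposition 1. So does the congruent matrix $D^{1/2}HD^{1/2}$, which is similar to $DH$. By Lemma 2, this happens only for a null set of initial conditions. The initial laws have densities, so the theorem follows. ∎

## C Vanishing attention vectors

This appendix is not used in the proof above. It shows why **Peri-LN** and **nGPT** need a proviso.

**Proposition 2.** *Let $d=2$. For every sufficiently large $\beta$ there is an $n$ such that, with positive probability, $A_1$ reaches $0$ in finite time. This holds for both **nGPT** and **Peri-LN**.*

*Proof.* After a time change we may take $\alpha_t\equiv1$. Angles are in degrees, $u_a$ is the unit vector at angle $a$, and asymptotic notation refers to $\beta\to\infty$.

Place token 1 at $u_0$. For $a\in\{2,92,181\}$, place $\lceil w_ae^{\beta(1-\cos a)}\rceil$ tokens at $u_a$, where
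$$
w_2=1,\qquad w_{92}=1/\beta,\qquad w_{181}=2\cos1^\circ-\kappa/\beta.
$$
Here $\kappa>0$ is chosen so that $u_{92}+\kappa u_1$ has angle $25^\circ$. Take all radii equal to $1$, and allow arbitrary perturbations of size $\beta^{-3}$ in each token. This is an event of positive probability. On it, $y:=e^{-\beta}B_1$ starts at $\beta^{-1}(u_{92}+\kappa u_1)+O(\beta^{-2})$.

Up to time $\beta^{-3/2}$, while the solution exists, each $W_{jk}$ changes by a factor $1+o(1)$. A token of the group at $u_a$ gives the group at $u_b$ the total weight $(1+o(1))\,w_be^\beta e^{\beta\langle u_a-u_0,u_b\rangle}$, where $w_0=1$. For $a=2,92,181$, the vector $u_a-u_0$ has angle $91,136,180.5$. The dominant group is therefore $b=92,92,181$, respectively. So the first group moves with velocity $u_{92}+o(1)$, and the other two with velocity $o(1)$.

Let $\phi$ be the angle of $y$. Then $\dot\theta_1=\sin\phi\;u_{90}+o(1)$, and differentiating the weights in $B_1$ gives
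$$
\dot y=\beta\sin2^\circ\,\big[\sin\phi\;u_1-(1-\sin\phi)\,u_2+o(1)\big].
$$
The component of the bracket along $u_{\phi+90}$ is
$$
(1-\sin\phi)\sin(\phi-2^\circ)-\sin\phi\,\sin(\phi-1^\circ)+o(1).
$$
It is positive at $\phi=20^\circ$ and negative at $\phi=30^\circ$, so $\phi$ stays between these values.

In this sector $\langle y,u_{91}\rangle$ is positive. It starts at $O(1/\beta)$ and decreases at rate at least $c\beta$. The solution therefore ends at a time $O(\beta^{-2})$. The radii and the other attention vectors stay away from zero until then, so $A_1\to0$. ∎
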